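# Uncorrected Inference after Revised Chatterjee's Rank Correlation Screening of Ultra-high Dimensional Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ultra-high dimensional survival data are usually screened and then analysed, on the same observations, as if the retained features had been chosen in advance. This normally invalidates the second stage. We prove that screening by the revised Chatterjee's rank correlation is an exception. Conditionally on the retention of a feature, even one retained with probability of order $1/p$, every bounded standardized average is still asymptotically standard normal. The rule uses neither sample splitting nor added noise. Apart from a resolution condition on the marginal signals, the dependence among features, the survival model and the censoring mechanism are arbitrary. For the circular form of the coefficient with $M$ neighbours and $\log p=o(n^{1/7})$, the requirement on $M$ is $M\log^3(np)=o(n)$, and it is sharp. We also show that any screening rule with this property needs signals of larger order than $\log^2p/n$, and that Chatterjee screening attains this boundary.

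## 1. Introduction

Genomic survival studies often record far more features than patients. Following Fan and Lv (2008), the usual analysis has two stages. A marginal statistic reduces the $p$ features to about $d$, and a regression model is fitted to those that remain. The hope is that the second stage then behaves like a problem of dimension $d$. For correlation screening this hope fails when the data are reused. A noise feature survives because its sample correlation is large, so it enters the second stage with a score of order $\sqrt{\log(p/d)}$ and appears significant (Fan et al., 2012).

Many screening statistics are available for right-censored responses. Zhao and Li (2012) used marginal Cox estimates, Gorst-Rasmussen and Scheike (2013) a score-type statistic, and Song et al. (2014) a weighted Kendall's $\tau$. Chen (2020) proposed screening by the coefficient of Chatterjee (2021). Chen, Peng and Zhou (2026) introduced XIM-SIS, which applies the $M$-neighbour revision of Lin and Han (2023) to censored data with $M$ close to $\sqrt n$. They then fit a Cox model to the sample used for screening. Their theory concerns which features are retained, and leaves open whether such a second stage can be trusted.

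The known remedies for selection bias modify the analysis. One can split the sample (Wasserman and Roeder, 2009), widen the intervals (Berk et al., 2013), condition on the selection event (Lee and Taylor, 2014), or randomize the selection (Dwork et al., 2015; Tian and Taylor, 2018; Zrnic and Jordan, 2023). Uncorrected inference has been justified for filters that ignore the response (Bourgon et al., 2010), and when the selected set is deterministic with high probability (Zhao et al., 2021). Neither argument applies to screening, where the retained set depends on the response and consists largely of random noise features.

In this paper we show that Chatterjee screening needs no remedy. First, conditioning on the retention of a feature leaves the limit law of every bounded standardized average unchanged, for null, borderline and strong features alike. The largest score among about $d$ retained features is therefore of order at most $\sqrt{\log d}$. Second, when the retained set is small, one may condition on the whole set, so the usual robust Cox intervals have their nominal coverage. Third, the same rule has the sure screening property. Finally, the signal strength that it requires is the smallest possible for any rule without selection bias.

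The closest earlier results concern a single pair of variables. Cao and Bickel (2020), Shi et al. (2022) and Auddy et al. (2024) showed that Chatterjee's test has no power against standard alternatives at distance $n^{-1/2}$. Zhang (2023) proved that, under independence, Chatterjee's and Spearman's coefficients are asymptotically independent. These facts suggested our result, but they describe events whose probability stays bounded away from zero. Screening requires relative error bounds for events of probability $1/p$, uniformly over non-null features, and the boundary $M\log^3(np)=o(n)$ is invisible at a fixed significance level. The principle that an insensitive selection rule permits valid inference comes from the work on randomization cited above. Here the statistic is shown to be insensitive without added noise.

Section 2 describes the procedure and states the theorems. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendix.

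## 2. Methodologies and main results

Let $\mathbf x=(X_1,\dots,X_p)^\top$ be the features, $T$ the event time and $C$ the censoring time. We observe $n$ independent copies $W_1,\dots,W_n$ of $W=(\mathbf x,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The law $P$ of $W$ may change with $n$. Ties are broken by independent uniform variables, which we regard as part of $W$. The ranks of $X_k$ and $Y$ are then those of their uniformly distributed transforms $U_k$ and $V$.

### 2.1 The correlation $\xi$ and revised Chatterjee's rank correlation

For a pair $(U,V)$ with uniform margins, the measure of Dette et al. (2013) is
$$
\xi(U,V)=6\int_0^1\operatorname{Var}\{P(V\le v\mid U)\}\,dv .
$$
We use the same formula when $U$ is discrete. Sort a sample by $U$, let $R_i$ be the rank of the $V$-value in position $i$, and read positions modulo $n$. For $1\le M<n/2$, define
$$
\xi^\circ_{n,M}(U,V)=-2+\frac{6}{(n+1)nM}\sum_{i=1}^n\sum_{m=1}^M\min(R_i,R_{i+m}).\tag{2.1}
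$$
The coefficient $\xi_{n,M}$ of Lin and Han (2023) differs only at the edge. It replaces $R_{i+m}$ by $R_i$ when $i+m>n$, and $nM$ by $nM+M(M+1)/4$. We work with the circular form (2.1) and return to $\xi_{n,M}$ in Proposition 2.1.

### 2.2 Revised Chatterjee's rank correlation screening

Put
$$
\omega_k=\max\{\xi(U_k,V),\xi(V,U_k)\},\qquad
\hat\omega_k=\max\{\xi^\circ_{n,M}(U_k,V),\xi^\circ_{n,M}(V,U_k)\}.
$$
For a nonrandom threshold $\gamma$, the retained set and the retention probabilities are
$$
\hat{\mathcal A}=\{k:\hat\omega_k\ge\gamma\},\qquad \pi_k=P(k\in\hat{\mathcal A}).
$$

Chen, Peng and Zhou (2026) write their statistic in terms of the Kaplan–Meier transform $\hat S(T_i)$. For a censored subject only $\hat S(Y_i)$ is available, and it is monotone in $Y_i$. We therefore rank the observed times. Reversing their order affects none of the results. If $T$ is continuous, $C$ is independent of $(T,\mathbf x)$ and $P(C\ge t_0)\ge g_0$, then
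$$
\omega_k\ge 6g_0^3\int_0^{t_0}\operatorname{Var}\{P(T>t\mid X_k)\}\,dF_T(t).\tag{2.2}
$$
This holds because $P(Y>t\mid X_k)=P(C>t)P(T>t\mid X_k)$ and $dF_Y\ge g_0\,dF_T$ on $[0,t_0)$. None of the theorems below assumes independent censoring.

Fix numbers $L$ and $\rho$ with
$$
L\ge\log(np),\qquad \rho\ge\max\Big\{\gamma,\sqrt{L/(nM)}\Big\},
$$
and let $c_0$ be a small absolute constant specified in the Appendix. We use two conditions.

**(C1)** $\varepsilon:=\{(M+L^2)L\rho+L^3n^{-1/2}\}^{1/2}\to0$.

**(C2)** For each $k$ and each ordering $(U',V')$ of the pair $(U_k,V)$, there is an integer $1\le B\le c_0n/(M+L)$ such that
$$
\xi(U',V')-\xi(\lceil BU'\rceil,V')\le c_0\,\xi(U',V')+\rho .
$$

The main case is $L=\log(np)$, with $\gamma$ the upper $d/p$ quantile of the null law of $\hat\omega_k$ for some $d\ge1$, as in Zhao and Li (2012). This law is distribution-free, and Lemma A.1 shows that we may take $\rho\asymp\sqrt{L/(nM)}$. If $L^7=o(n)$, then (C1) is equivalent to
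$$
ML^3=o(n).\tag{2.3}
$$

Condition (C2) says that little signal is lost by grouping a variable into bins somewhat wider than the neighbourhoods. Since $n/(M+L)\to\infty$ under (C1), it holds eventually for all null features and for any fixed finite collection of bivariate laws. Example 2 treats Hölder classes. Some restriction of this kind is needed for uniform power (Bücher and Dette, 2024). Neither condition imposes a minimum signal or restricts the dependence among features.

**Theorem 2.1 (Sure screening property).** *Assume (C2) and $ML\le n$. There is an absolute constant $C_0$ such that, with probability at least $1-e^{-3L}$, the set $\hat{\mathcal A}$ contains every $k$ with $\omega_k\ge C_0\rho$.*

### 2.3 Inference after screening

Call $\psi$ a *score with bound $K$* if $E\psi(W)=0$, $E\psi(W)^2=1$ and $|\psi|\le K$. Write
$$
Z(\psi)=n^{-1/2}\sum_{i=1}^n\psi(W_i).
$$
A score may involve all the features and the censoring indicator. Typically it is the standardized influence function of an estimator. Our main result follows.

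**Theorem 2.2 (No selection bias).** *Assume (C2). There are absolute constants $c,C>0$ with the following property. For every feature $k$, every score $\psi$ with bound $K$, and every $|t|\le2\sqrt L$ such that $K(1+|t|)\varepsilon\le c$,*
$$
\left|\frac{E\{e^{tZ(\psi)}1(k\in\hat{\mathcal A})\}}{Ee^{tZ(\psi)}}-\pi_k\right|\le CK(1+|t|)\,\varepsilon\,\pi_k+e^{-3L}.\tag{2.4}
$$
*Consequently, under (C1) and for fixed $K$,*
$$
\sup_z\big|P\{Z(\psi)\le z\mid k\in\hat{\mathcal A}\}-\Phi(z)\big|\to0\tag{2.5}
$$
*uniformly over $P$, $\psi$ and all $k$ with $\pi_k\ge e^{-2L}$. Condition (C2) is not needed for features with $\omega_k\le C_0\rho$.*

The theorem places no limit on the size of $\hat{\mathcal A}$, so it covers the customary $d=n/\log n$.

**Corollary 2.1 (From $\log p$ to $\log d$).** *Assume (C2). Let $\psi_1,\dots,\psi_p$ be scores with bound $K$, and put $Z_k=Z(\psi_k)$. If $0\le z\le2\sqrt L$ and $K(1+z)\varepsilon\le c$, then*
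$$
P\Big(\max_{k\in\hat{\mathcal A}}|Z_k|>z\Big)\le C\big(E|\hat{\mathcal A}|+e^{-2L}\big)e^{-z^2/2}.
$$
*Under (C1), for fixed $K$ and $z>0$,*
$$
E\,\#\{k\in\hat{\mathcal A}:|Z_k|>z\}=\{2\Phi(-z)+o(1)\}E|\hat{\mathcal A}|+o(1).
$$

The maximum in the first bound is the quantity that a second-stage lasso penalty has to dominate. It obeys the same bound as for a set of features fixed in advance.

In a multiple regression, the influence function depends on the whole retained set. The next theorem covers this case.

**Theorem 2.3 (Inference in the selected model).** *Let $L\ge d\log(np)$ and assume (C2). For each set $S$ with $|S|\le d$, let $\psi_S$ be a score with bound $K$. If $K\varepsilon(1+E|\hat{\mathcal A}|)\to0$, then*
$$
\sum_{|S|\le d}P(\hat{\mathcal A}=S)\,\sup_z\big|P\{Z(\psi_S)\le z\mid\hat{\mathcal A}=S\}-\Phi(z)\big|\to0 .\tag{2.6}
$$

Here $d$ may grow like a small power of $n$, and no single value of $\hat{\mathcal A}$ needs to have appreciable probability.

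We next ask how weak a signal any rule with property (2.5) can detect. It suffices to consider uncensored data. Fix $k$, and let $P_\vartheta$ give $(\mathbf x,T)$ the density $1+\vartheta\psi_0$ on $[0,1]^{p+1}$, where
$$
\psi_0=\operatorname{sign}(X_k-\tfrac12)\operatorname{sign}(T-\tfrac12).
$$
Then $\omega_k=\vartheta^2/2$, and two bins lose no signal in (C2). Put $\psi_\vartheta=(\psi_0-\vartheta)/\sqrt{1-\vartheta^2}$.

**Theorem 2.4 (Optimality).** *Consider any screening rule, possibly randomized, and let $\pi(\vartheta)$ be the probability that it retains $k$ under $P_\vartheta$. Suppose that $\pi(0)\le\alpha_n\to0$ with $\alpha_n>0$, and that $\pi(\sqrt{2r_n})\ge1/2$ with $r_n\le1/8$. Suppose also that (2.5) holds for $\psi_\vartheta$ under $P_\vartheta$, uniformly over those $\vartheta\in[0,\sqrt{2r_n}]$ with $\pi(\vartheta)\ge\alpha_n$. Then*
$$
\frac{n\,r_n}{\log^2(1/\alpha_n)}\to\infty .
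$$

To interpret this, let $p\ge n^2$, $1\le d\le n$, $\alpha_n=d/p$ and $L=\log(np)=o(n^{1/6})$. A rule without selection bias then needs signals $r_n\gg L^2/n$. Conversely, let $r_n=\ell_nL^2/n$, where $\ell_n\to\infty$ arbitrarily slowly. Taking $M$ to be a suitable multiple of $n/(\ell_n^2L^3)$ in Theorems 2.1 and 2.2 gives both sure screening at level $r_n$ and (2.5). The boundary is therefore attained.

Condition (2.3) is also necessary. For any $M\le n/L$, Theorem 2.1 gives $r_n=O(\sqrt{L/(nM)})$, and Theorem 2.4 then shows that (2.5) forces $ML^3=o(n)$.

**Proposition 2.1 (The coefficient of Lin and Han).** *Suppose that $\xi_{n,M}$ replaces $\xi^\circ_{n,M}$. Then Theorem 2.1 holds with $C_0\max(\rho,M/n)$ in place of $C_0\rho$. Theorem 2.2 holds, with $\varepsilon+M^{3/2}L^{1/2}/n$ in place of $\varepsilon$, for every $k$ such that $\omega_k\notin\big(C_0\rho,\,C_0\max(\rho,M/n)\big)$. If every feature satisfies this requirement, Corollary 2.1 and Theorem 2.3 hold with the same replacement. For $M=1$, the same is true of Chatterjee's original coefficient.*

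The excluded interval is empty when $\rho\ge M/n$. For the XIM-SIS choice $M\asymp\sqrt n$, with the null-quantile threshold and $L=o(n^{1/6})$, conclusion (2.5) covers every feature with $\omega_k=o(n^{-1/2}/L)$. Under (C2) it also covers every feature with $\omega_k\ge Cn^{-1/2}$.

## 3. Examples

**Example 1 (Cox regression after screening).** Let $|X_k|\le1$, and let $P(Y\ge t_0)$ be bounded away from zero. For a set $S$, fit a Cox model on $\mathbf x_S$ to the failures in $[0,t_0]$. The model may be misspecified. Let $\beta_S$ maximize the limiting partial likelihood. Assume, for each fixed $d$ and uniformly over $|S|\le d$, that $\beta_S$ is bounded, and that the limiting information matrix and score covariance have eigenvalues bounded away from zero. Choose an index $j(S)\in S$ and put
$$
\mathcal T_S=(\hat\beta_{S,j(S)}-\beta_{S,j(S)})/\widehat{\mathrm{se}},
$$
where $\widehat{\mathrm{se}}$ is the robust standard error of Lin and Wei (1989).

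**Proposition 3.1.** *In Example 1, suppose that (C1) and (C2) hold with $L=d\log(np)$ for every fixed $d$. Then (2.5) holds for $\mathcal T_{\{k\}}$. If $E|\hat{\mathcal A}|=O(1)$, then (2.6) holds for $\mathcal T_S$, with the sum taken over all nonempty $S$.*

Thus the ordinary robust intervals, computed from all $n$ observations, have their nominal coverage after screening. Suppose in addition that the Cox model is correct and that $T$ and $C$ are independent given $\mathbf x$. Then $\beta_S$ consists of the true coefficients whenever $S$ contains the active features. By contrast, if one screens by the marginal Wald statistic at level $d/p\to0$, the uncorrected marginal interval of every retained noise feature eventually misses zero.

**Example 2 (Smooth nonparametric signals).** Suppose that both conditional distribution functions of each pair $(U_k,V)$ are uniformly $\alpha$-Hölder in the conditioning variable, with $1/4<\alpha\le1$. Let $p$ be polynomial in $n$. The left side of (C2) is then $O(B^{-2\alpha})$, and both conditions hold with
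$$
M\asymp n^{(4\alpha-1)/(4\alpha+1)}L^{1/(4\alpha+1)},\qquad \rho\asymp(\sqrt L/n)^{4\alpha/(4\alpha+1)} .
$$
Apart from the multiplicity factor in $L$, this is the classical rate of nonparametric testing in squared $L^2$ distance (Ingster, 1993). The value of $M$ that balances bias and noise in the first stage therefore already makes the second stage valid.

## 4. Conclusion and Discussion

A perturbation of the data law of size $n^{-1/2}$ moves a regular estimator by about one standard error. For a feature near the threshold, it moves the revised Chatterjee's rank correlation by far less than the distance over which its tail probability changes. This insensitivity costs power in testing, but in screening it removes the selection bias. Theorem 2.4 shows that the loss of power is unavoidable if the full sample is to be analysed without correction. It does not restrict methods that split the sample or adjust the second stage.

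The constants are not optimized, and we make no claim about accuracy at a given sample size. The theorems concern a nonrandom threshold. When $E\big||\hat{\mathcal A}|-d\big|=o(d)$, the second part of Corollary 2.1 passes to the rule that keeps exactly the top $d$ features, because the two sets are nested. That rule under arbitrary dependence remains open, as does a version of Theorem 2.3 for models of size $n/\log n$.

## Appendix A. Proof of Main Theorems

Below, $c$ and $C$ denote positive absolute constants. An event is *negligible* if its probability is at most $e^{-\Gamma L}$, where the constant $\Gamma$ can be made as large as required by adjusting $c$, $C$ and $c_0$. A statement holds *with overwhelming probability* (w.o.p.) if its failure is negligible. Since $L\ge\log(np)$, we may take union bounds over the features and over polynomially many events. Put
$$
\sigma=(nM)^{-1/2},\qquad \nu=\sigma/\sqrt L .
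$$
Throughout, $ML\le n$ and $L/n$ is small. This follows from $\varepsilon\le c$, or from the hypotheses of Theorem 2.1. In particular $L/n\le\sigma\sqrt L\le\rho$.

Besides the inequalities of Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW), we use three standard facts.

**(T1)** If adapted variables in $[0,b]$ have conditional means summing to at most $m$, their sum is at most $2m+CbL$ w.o.p. If they are independent with means summing to $m$, the sum is also at least $m/2-CbL$ w.o.p.

**(T2)** If $(f_i,g_i)$ are independent pairs of centred variables bounded by one, and $H$ is symmetric, then w.o.p.
$$
|f^\top Hg-Ef^\top Hg|\le C(\sqrt L\,\|H\|_F+L\|H\|).
$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to $f+g$ and $f-g$.

**(T3)** If a second law for the sample has density $\Lambda$ with $E\Lambda^2\le e^{8L}$, negligible events remain negligible under it. This follows from the Cauchy–Schwarz inequality.

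In the lemmas, $(U,V)$ is any pair with uniform margins, $\xi=\xi(U,V)$ and $Q=\xi^\circ_{n,M}(U,V)$. Define
$$
e_i(v)=1(V_i\le v)-v,\qquad \mu_i(v)=E\{e_i(v)\mid U_i\},\qquad g_i=e_i-\mu_i,
$$
and put $\kappa(v)=E\mu_1(v)^2$ and $\kappa_*=\kappa+L/n$. Then $\xi=6\int\kappa$. Since $E|\mu_1(v)-\mu_1(v')|\le2|v-v'|$, the function $\kappa$ is 4-Lipschitz, and hence $\sup\kappa\le C\sqrt\xi$.

Two distinct observations are *neighbours* if they are at most $M$ places apart in the circular order of the $U_i$. Let $A_{ij}=1/(2nM)$ for neighbours and $A_{ij}=0$ otherwise. The rows of $A$ sum to $1/n$, $\|A\|=1/n$ and $\|A\|_F\le\sigma$. Put
$$
q(v)=e(v)^\top Ae(v).
$$
Let $\tilde F$ be the empirical law of the $V_i$ rounded down to the grid $\{0,1/n,\dots,1\}$. Bounds involving $v$ are asserted simultaneously for all grid points. The norm $|\cdot|$ of a vector is Euclidean.

**Lemma A.1.** *W.o.p.,*
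$$
Q=\frac{6n}{n+1}\int q\,d\tilde F+O(L/n),\qquad \int\kappa_*\,d\tilde F\le C(\xi+L/n),\qquad \tilde F[\tfrac14,\tfrac34]\ge\tfrac14,
$$
*and*
$$
|\mu|^2\le Cn\kappa_*,\qquad |q-\mu^\top A\mu|\le C\big(\sigma\sqrt L+\sqrt{L\kappa/n}\big),\qquad |q|\le C\big(\sqrt\xi+\sigma\sqrt L\big).
$$

**Proof.** Let $F_n$ be the empirical distribution function of the $V_i$, and index the ranks by observation. We have
$$
Q=1-\frac3{n+1}\sum_{i,j}A_{ij}|R_i-R_j|,\qquad |R_i-R_j|=n\int|e_i-e_j|\,dF_n .
$$
Since the rows of $A$ sum to $1/n$,
$$
\sum_{i,j}A_{ij}|e_i-e_j|=2\{F_n-F_n^2-q+(F_n-v)^2\}.
$$
Also $\int(F_n-F_n^2)\,dF_n=(n^2-1)/(6n^2)$. Therefore
$$
Q=\frac1n+\frac{6n}{n+1}\int\{q(v)-(F_n(v)-v)^2\}\,dF_n(v).
$$
By DKW, $\sup(F_n-v)^2\le CL/n$ w.o.p. By (T1), each grid cell contains at most $CL$ of the $V_i$, so rounding $v$ changes $q$ by at most $CL/n$. This proves the first and third claims. The second and fourth follow from (T1).

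Given the $U_i$, write $q-\mu^\top A\mu=2g^\top A\mu+g^\top Ag$. Apply Hoeffding's inequality with $|A\mu|\le|\mu|/n$, and apply (T2), noting that $A$ has zero diagonal. This gives the fifth claim. The last follows from $|\mu^\top A\mu|\le|\mu|^2/n$ and $\sup\kappa\le C\sqrt\xi$. ∎

**Lemma A.2.** *If $B\le c_0n/(M+L)$, then w.o.p.*
$$
Q\ge\xi/32-70\{\xi-\xi(\lceil BU\rceil,V)\}-C\sigma\sqrt L .
$$

**Proof.** Let $\bar\mu_i=E(e_i\mid\lceil BU_i\rceil)$, $\kappa_1=E\bar\mu_1^2$ and $\kappa_2=\kappa-\kappa_1=E(\mu_1-\bar\mu_1)^2$. Both functions are Lipschitz, as $\kappa$ is. For small $c_0$, every bin contains w.o.p. at least $n/(2B)\ge8M$ points. At most $2M$ points of a bin have a neighbour in another bin. Using $(x-y)^2/2\le x^2+y^2$ for those pairs,
$$
\bar\mu^\top A\bar\mu=\frac{|\bar\mu|^2}n-\frac12\sum_{i,j}A_{ij}(\bar\mu_i-\bar\mu_j)^2\ge\frac1n\Big(\frac n{2B}-4M\Big)B\kappa_1\ge\frac{\kappa_1}4 .
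$$
By (T1), $|\bar\mu|^2/n\le2\kappa_1+CL/n$ and $|\mu-\bar\mu|^2/n\le2\kappa_2+CL/n$. Since $\|A\|=1/n$ and $2xy\le x^2/16+16y^2$, we obtain
$$
\mu^\top A\mu\ge\kappa/8-35\kappa_2-CL/n .
$$
Lemma A.1 now gives $q\ge\kappa/16-35\kappa_2-C\sigma\sqrt L$. Integrate against $\tilde F$. By (T1), $\int\kappa\,d\tilde F\ge\frac12\int\kappa-CL/n$ and $\int\kappa_2\,d\tilde F\le2\int\kappa_2+CL/n$, which proves the claim. ∎

Take $c_0\le1/4480$. Under (C2), Lemma A.2 gives $Q\ge\xi/64-C\rho$ w.o.p. Fix $C_0$ so that the right side is at least $\rho$ whenever $\xi\ge C_0\rho$.

**In the remaining lemmas we assume $\xi\le C_0\rho$.**

Both couplings below alter a sparse random set of observations. Let $1\le\tau\le c/\varepsilon$ and $\theta=\tau/\sqrt n$. Mark each observation with probability $\theta$, independently of everything else. Unmarked observations are *ordinary*. The *special* points are the marked observations. In Lemma A.4 they also include one independent replacement for each marked observation, whose $U$-coordinate has density at most 2.

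Place all $U$-coordinates on a circle of length one. For an ordinary $j$, let $N_j$ count the special points for which $j$ is among the $M$ preceding or $M$ following ordinary points. Two special points are *close* if an arc joining them contains fewer than $M$ ordinary points. With $\lambda=1+L/M$, put
$$
\delta(v)=\lambda\theta\sqrt{\kappa_*(v)}+\lambda\theta^2+\lambda L/n+\sigma L\sqrt\theta .
$$

**Lemma A.3.** *The following hold w.o.p.*

*(i) There are at most $Cn\theta$ special points, $\sum_jN_j\le CnM\theta$ and $\max_jN_j\le C(M\theta+L)$.*

*(ii) The number of close pairs and the sum $\sum_jN_j|\mu_j(v)|$ are both at most $CnM\delta(v)$.*

*(iii) Let $\mathcal J$ be a set of ordinary observations determined by the $U$-coordinates and the marks. Given these, let coefficients $|b_j|\le CN_j/(nM)$ be independent of $(V_j)_{j\in\mathcal J}$. Then $|\sum_{j\in\mathcal J}b_je_j(v)|\le C\delta(v)$.*

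*(iv) Suppose that a second sample, denoted by primes, differs only in the marked observations, and that its law satisfies (T3). Then*
$$
Q'-Q=\frac{6n}{n+1}\int(q'-q)\,d\tilde F'+O(\tau\varepsilon\nu),\qquad \int\delta\,d\tilde F'\le C\tau\varepsilon\nu .
$$

**Proof.** Since $L\le n\theta\le cn$, there are w.o.p. at most $Cn\theta$ special points and at least $n/2$ ordinary ones. Condition on the marks, and let $h=C\lambda M/n$. Apply (T1) to arcs with endpoints on the grid. It follows that every arc of length $h$ contains at least $M$ ordinary points, and that every arc of length $2h$ contains at most $N_*=C(M\theta+L)$ special points. Each special point contributes $2M$ to $\sum_jN_j$, so (i) follows.

Close points lie within distance $h$. Reveal the special points one at a time. For each, count the earlier ones within distance $h$, truncating the count at $N_*$. Each count has conditional mean at most $Cn\theta h$. By (T1), the number of close pairs is at most
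$$
C(n^2\theta^2h+LN_*)\le CnM\delta(v).
$$
Given the ordinary points, $\sum_jN_j|\mu_j|$ is a sum, over the special points, of independent terms in $[0,2M]$. Each term has mean at most $4h\sum_j|\mu_j|\le Chn\sqrt{\kappa_*}$. Thus the sum is at most $C(n^2\theta h\sqrt{\kappa_*}+ML)$, which proves (ii).

In (iii), the contribution of $\mu$ is bounded by (ii). By Hoeffding's inequality and (i), the contribution of $g$ is at most
$$
\frac{C\sqrt L}{nM}\Big(\sum_jN_j^2\Big)^{1/2}\le C\sigma\sqrt{L\theta(M\theta+L)}\le C\big(\theta\sqrt{L/n}+\sigma L\sqrt\theta\big)\le C\delta(v).
$$

For (iv), Lemma A.1 applies to both samples by (T3). Since $\tilde F'-\tilde F$ has total variation at most $C\theta$, we have $|\int q\,d(\tilde F'-\tilde F)|\le C\theta\sqrt\rho$. Jensen's inequality gives $\int\sqrt{\kappa_*}\,d\tilde F'\le C\sqrt\rho$. It remains to compare the terms of $\delta$ with $\nu=(nML)^{-1/2}$. We have $\lambda^2M\le2(M+L^2)$ and $\lambda\sqrt{ML^3/n}\le\varepsilon^2$. Hence
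$$
\frac{\lambda\theta\sqrt\rho}\nu\le2\tau\varepsilon,\qquad \frac{\lambda\theta^2}\nu\le\tau^2\varepsilon^2,\qquad \frac{\lambda L}{n\nu}\le\varepsilon^2,\qquad \frac{\sigma L\sqrt\theta}\nu\le\sqrt\tau\,\varepsilon .
$$
Each of these is at most $2\tau\varepsilon$. ∎

The next lemma shows that a local perturbation of $P$ moves $Q$ by much less than $\nu$.

**Lemma A.4.** *Let $P'$ satisfy $|dP'/dP-1|\le\theta$ and $E(dP'/dP-1)^2\le8L/n$. Replace each marked observation by an independent draw from $P+(P'-P)/\theta$. The result is a sample from $P'$, and $|Q'-Q|\le C\tau\varepsilon\nu$ w.o.p.*

**Proof.** The replacement law is a probability measure bounded by $2P$. The new observations are independent with law $P'$, and their joint law satisfies (T3). Regard $A$ and $A'$ as matrices indexed by all ordinary and special points, so that $q'-q=e^\top(A'-A)e$. There are three kinds of pairs.

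Pairs of special points contribute only if they are close. Their total is $O(\delta(v))$ by Lemma A.3(ii).

Pairs with one special point contribute $\sum_jb_je_j$ over ordinary $j$, where $|b_j|\le N_j/(nM)$. The coefficients depend only on the $U$-coordinates and the special points. Their total is $O(\delta(v))$ by Lemma A.3(iii).

Finally, let $H$ be the block of $A'-A$ indexed by ordinary points. In either sample, the ordinary neighbours on one side of $j$ are the first $M-l$ ordinary points on that side, for some $0\le l\le N_j$. Row $j$ of $H$ therefore has at most $2N_j$ nonzero entries. Hence $\|H\|_F^2\le C\theta\sigma^2$ and $\|H\|\le2/n$, and $b=H\mu$ satisfies $|b_j|\le N_j/(nM)$. Now
$$
e^\top He=2b^\top e-b^\top\mu+g^\top Hg .
$$
The three terms are $O(\delta(v))$ by Lemma A.3(iii), Lemma A.3(ii) and (T2), respectively.

Thus $|q'-q|\le C\delta$, and Lemma A.3(iv) completes the proof. ∎

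The last lemma shows that so small a movement cannot change a tail probability, even in relative terms. Its proof perturbs the sample in a data-dependent direction to which $Q$ is sensitive.

**Lemma A.5.** *For $\varepsilon\le\eta\le c$ and every real $x$,*
$$
P(|Q-x|\le\eta\nu)\le C\eta\,P(Q\ge x)+e^{-\Gamma L}.
$$

**Proof.** *Step 1: the perturbation.* Let $I$ and $J$ be the observations in even and odd positions of the $U$-order. Let $A_0$ be the $I\times J$ block of $A$, and restrict vectors to $I$ or $J$ as needed. Put
$$
s_i=g_i(1/2),\qquad \phi=A_0s,\qquad \chi_i=\eta\,n\sqrt{M/L}\,\phi_i\quad(i\in I).
$$
By Hoeffding's inequality, $\max_i|\chi_i|\le C\eta\le1$ w.o.p. On the negligible event that this maximum exceeds one, redefine all $\chi_i$ as zero.

Take $\tau=1$. For each marked $i\in I$, keep $U_i$ and redraw $V_i$ from the density $1+\chi_is_i$ relative to its conditional law given $U_i$. The $\chi_i$ depend only on coordinates that are left unchanged. The new sample therefore has density
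$$
\Lambda=\prod_{i\in I}(1+\theta\chi_is_i),\qquad E\Lambda^2\le(1+\theta^2)^n\le e .
$$
W.o.p., $\theta\chi_i=\eta\phi_i/(\sigma\sqrt L)$, and (T2) gives
$$
\log\Lambda\le\frac{\eta\,s^\top A_0s}{\sigma\sqrt L}\le C\eta .
$$
By (T3), for every $y$,
$$
P(Q'\ge y)\le(1+C\eta)P(Q\ge y)+e^{-\Gamma L}.\tag{A.1}
$$

*Step 2: the change in $q$.* Let $f=e'-e$, which vanishes outside the marked members of $I$. Then
$$
q'-q=f^\top Af+2\sum_{i,j\in I}A_{ij}f_ie_j+2f^\top A_0e .
$$
The first term, and the part of the second with $j$ marked, involve only close pairs. The rest of the second term is covered by Lemma A.3(iii), with $\mathcal J$ the ordinary members of $I$. Both terms are therefore $O(\delta(v))$.

For the third term, condition on all $U_i$ and on $(V_j)_{j\in J}$, but not on the marks. The $f_i$ are then independent, with $|f_i|\le1$, $Ef_i^2\le\theta$ and $Ef_i=\theta\chi_ir_i(v)$. Here
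$$
r_i(v)=E\{s_ig_i(v)\mid U_i\}=P(V_i\le v\wedge\tfrac12\mid U_i)\,P(V_i>v\vee\tfrac12\mid U_i)\ge0 .
$$
By (T2) with $H=A_0^\top A_0$, and by Lemma A.1, w.o.p.
$$
|\phi|+|A_0g|\le C\sigma,\qquad |A_0\mu|\le C\sqrt{\kappa_*/n}.\tag{A.2}
$$
The entries of $A_0e$ are at most $1/n$ in absolute value. By Bernstein's inequality, $f^\top A_0e$ differs from its conditional mean by at most $C(\sqrt{L\theta}\,|A_0e|+L/n)$. This is $O(\delta(v))$ by (A.2) and $L/n\le\theta$. We conclude that
$$
q'-q=\frac{2\eta\nu}{\sigma^2}\,m(v)+O(\delta(v)),\qquad m(v)=\sum_{i\in I}r_i(v)\,\phi_i\,(A_0e)_i .\tag{A.3}
$$

*Step 3: the main term is positive.* The symmetric matrix $H=A_0^\top\operatorname{diag}(r_i)A_0$ satisfies $\|H\|\le n^{-2}$ and $\|H\|_F\le\sigma/n$. Apply (T2) to $s^\top Hg$, given the $U_i$, and use (A.2) for the contribution of $\mu$. This gives
$$
m(v)=\sum_{i\in I,\,j\in J}A_{ij}^2\,r_i(v)r_j(v)+O\big(\sigma^2\sqrt{M\kappa_*(v)}\big).\tag{A.4}
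$$
The sum is nonnegative for every $v$.

If $v\in[1/4,3/4]$, then $r_i(v)\ge1/64$ unless $|\mu_i(v)|$ or $|\mu_i(1/2)|$ exceeds $1/8$. By Lemma A.1, at most $Cn\sup\kappa_*\le C\varepsilon n$ indices are exceptional. There are at least $nM/4$ pairs of neighbours in $I\times J$, and each index belongs to at most $2M$ of them. For such $v$, the sum in (A.4) is therefore at least $c\sigma^2$.

The error term in (A.4) has $\tilde F'$-integral at most $C\sigma^2\sqrt{M\rho}\le C\varepsilon\sigma^2$. Since $\tilde F'[1/4,3/4]\ge1/4$, we obtain $\int m\,d\tilde F'\ge c\sigma^2$.

By (A.3) and Lemma A.3(iv), $Q'\ge Q+c\eta\nu-C\varepsilon\nu$ w.o.p. Apply this and (A.1) with a large constant multiple of $\eta$ in place of $\eta$. Then
$$
P(Q\ge x-\eta\nu)\le(1+C\eta)P(Q\ge x+2\eta\nu)+e^{-\Gamma L},
$$
which implies the claim. ∎

**Proof of Theorem 2.1.** If $\omega_k\ge C_0\rho$, apply Lemma A.2 to the ordering that attains $\omega_k$. By the choice of $C_0$, we have $\hat\omega_k\ge\rho\ge\gamma$ w.o.p. A union bound over $k$ finishes the proof. ∎

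From now on, call $k$ *weak* if $\omega_k\le C_0\rho$ and *strong* otherwise. For weak $k$, Lemma A.5 applied to both orderings gives
$$
P(|\hat\omega_k-\gamma|\le\eta\nu)\le C\eta\,\pi_k+e^{-\Gamma L},\qquad \varepsilon\le\eta\le c .\tag{A.5}
$$

**Proof of Theorem 2.2.** We use exponential tilting, as is usual in selective inference (Fithian et al., 2014). Put $u=t/\sqrt n$, $dP'/dP=e^{u\psi}/Ee^{u\psi}$ and $\tau=3K(1+|t|)$. Since $K|u|$ is small and $Ee^{u\psi}\ge1$,
$$
|dP'/dP-1|\le\tau/\sqrt n,\qquad E(dP'/dP-1)^2\le e^{2K|u|}u^2\le8L/n .
$$
The ratio in (2.4) equals $P'(k\in\hat{\mathcal A})$.

If $k$ is strong, it is retained w.o.p. under both laws, by Lemma A.2 and (T3). If $k$ is weak, Lemma A.4 couples the samples so that $|\hat\omega_k'-\hat\omega_k|\le C\tau\varepsilon\nu$ w.o.p. Hence
$$
|P'(k\in\hat{\mathcal A})-\pi_k|\le P(|\hat\omega_k-\gamma|\le C\tau\varepsilon\nu)+e^{-\Gamma L},
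$$
and (A.5) gives (2.4).

A Taylor expansion gives
$$
\log Ee^{tZ(\psi)}=t^2/2+O(K|t|^3/\sqrt n).\tag{A.6}
$$
Take any sequence of laws, scores and features with $\pi_k\ge e^{-2L}$. By (2.4) and (A.6), the conditional moment generating function converges to $e^{t^2/2}$. The continuity theorem for moment generating functions yields (2.5). ∎

**Proof of Corollary 2.1.** Apply Markov's inequality and (2.4) with $t=\pm z$. The error in (A.6) is bounded, because $z^2/\sqrt n\le4\varepsilon^2$. Therefore
$$
P(k\in\hat{\mathcal A},|Z_k|>z)\le C(\pi_k+e^{-3L})e^{-z^2/2},
$$
and we sum over $k$. For the second claim, multiply (2.5) by $\pi_k$ and sum. Features with $\pi_k<e^{-2L}$ contribute at most $e^{-L}$ in total. ∎

**Proof of Theorem 2.3.** Let $|t|\le1$, and let $P_S$ be the tilt of $P$ by $t\psi_S/\sqrt n$. Let $w=CK\varepsilon\nu$ be the bound in Lemma A.4. For $j=1,2$, let $G_j$ be the event that no weak feature has $|\hat\omega_k-\gamma|\le jw$. By (A.5),
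$$
P(G_2^c)\le CK\varepsilon\,E|\hat{\mathcal A}|+e^{-L}\to0 .
$$

The coupling of $P$ and $P_S$ in Lemma A.4 is the same for all features. Outside an event of probability $e^{-3L}$, every weak statistic moves by at most $w$, and every strong feature is retained in both samples. Hence
$$
P(\hat{\mathcal A}=S,G_2)-e^{-3L}\le P_S(\hat{\mathcal A}=S,G_1)\le P(\hat{\mathcal A}=S)+e^{-3L}.
$$
There are at most $e^L$ sets with $|S|\le d$, so
$$
\sum_{|S|\le d}\big|P_S(\hat{\mathcal A}=S,G_1)-P(\hat{\mathcal A}=S)\big|\le P(G_2^c)+e^{-2L}\to0 .
$$
Let $\mathcal L_S$ be the sub-probability measure $P\{Z(\psi_S)\in\cdot\,,G_1\mid\hat{\mathcal A}=S\}$. By (A.6), for every $|t|\le1$,
$$
\sum_{|S|\le d}P(\hat{\mathcal A}=S)\Big|\int e^{tz}\,d\mathcal L_S(z)-e^{t^2/2}\Big|\to0 .\tag{A.7}
$$

Fix $a>0$. There are $a'>0$ and finitely many points of $[-1,1]$, including zero, with the following property. Any sub-probability measure whose transform is within $a'$ of $e^{t^2/2}$ at these points is within Kolmogorov distance $a$ of $\Phi$. Otherwise, a sequence of counterexamples would have transforms converging at all rationals in $[-1,1]$, and hence on $(-1,1)$ by convexity. This would contradict the continuity theorem.

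Markov's inequality and (A.7) now give (2.6) with $\mathcal L_S$ in place of the conditional law. The two sums differ by at most $P(G_1^c)\to0$. ∎

**Proof of Theorem 2.4.** The laws $P_\vartheta$ form an exponential family with natural parameter $\zeta=\operatorname{artanh}\vartheta$. Divide $[0,\operatorname{artanh}\sqrt{2r_n}]$ into $N\le1+C\sqrt{nr_n}$ equal steps of length at most $n^{-1/2}$. Write $Z=Z(\psi_\vartheta)$. One step down from $\vartheta$ multiplies the retention probability by
$$
\frac{E_\vartheta(e^{-uZ}\mid k\text{ is retained})}{E_\vartheta e^{-uZ}}
$$
for some $u\in[0,1]$.

The denominator is $e^{u^2/2}+o(1)$ by (A.6). If $\pi(\vartheta)\ge\alpha_n$, the numerator is at least $e^{u^2/2}-o(1)$. To see this, apply (2.5) to the bounded monotone function $\min(e^{-uz},R)$ and then let $R\to\infty$. Both estimates are uniform, so the factor is at least $e^{-\eta_n}$ for some $\eta_n\downarrow0$.

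Start at $\vartheta=\sqrt{2r_n}$ and step down until the retention probability is at most $\alpha_n$. This takes at most $N$ steps, so $\alpha_n\ge e^{-N\eta_n}/2$. Therefore $N/\log(1/\alpha_n)\to\infty$, which proves the theorem. ∎

**Proof of Proposition 2.1.** From the definitions,
$$
\xi_{n,M}+2=\frac{Q+b+2}{1+(M+1)/(4n)},\qquad b=\frac6{(n+1)nM}\sum_{\substack{i\le n,\ m\le M\\ i+m>n}}(R_i-R_{i+m-n})_+ .
$$
Thus $|\xi_{n,M}-Q|\le CM/n$, which gives the first claim after enlarging $C_0$. Moreover, thresholding $\xi_{n,M}$ is the same as thresholding $Q+b$.

Consider either coupling. By the proof of Lemma A.3, at most $C(M\theta+L)$ special points lie within distance $h$ of the point where the circle closes. At most $2M$ ordinary points occur in $b$ or $b'$, and each gains or loses at most $2N_j$ ordinary neighbours. Hence at most $CM(M\theta+L)$ pairs in these sums involve a special point or occur in only one sample. In the remaining $O(M^2)$ pairs, each rank changes by at most $Cn\theta$. Therefore
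$$
|b'-b|\le C(M\theta+L)/n\le C\tau\big(\varepsilon+M^{3/2}L^{1/2}/n\big)\nu .
$$
Lemmas A.4 and A.5 thus hold for $Q+b$ with the enlarged $\varepsilon$, and the proofs above apply. Chatterjee's coefficient differs from $\xi_{n,1}$ by $O(1/n)$ (Lin and Han, 2023), which is absorbed in the same way. ∎

**Proof of Proposition 3.1.** Fix $d$, and let constants depend on $d$ and on the bounds in Example 1. For $m=0,1,2$, consider the averages
$$
\frac1n\sum_i1(Y_i\ge t)\,\mathbf x_{iS}^{\otimes m}e^{\beta^\top\mathbf x_{iS}} .
$$
They are indexed by uniformly bounded classes of VC type. By the bounded differences inequality and a union bound, they are w.o.p. within $C\sqrt{L/n}$ of their means, uniformly over $t\le t_0$, bounded $\beta$ and $|S|\le d$. The same bound follows for the partial likelihood score and its derivative. Concavity then gives $|\hat\beta_S-\beta_S|\le C\sqrt{L/n}$, and the robust variance estimate has relative error $O(\sqrt{L/n})$.

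In the score at $\beta_S$, linearize the ratio of the averages for $m=1$ and $m=0$. The error is $O(L/n)$, and what remains is a V-statistic of order two with a bounded kernel. Its diagonal is $O(1/n)$. Its degenerate part is $O(L/n)$ w.o.p., because a bounded degenerate U-statistic of order two exceeds $x/n$ in absolute value with probability at most $Ce^{-cx}$ (Arcones and Giné, 1993, Proposition 2.3).

A Taylor expansion in $\beta$ now shows that, w.o.p. and for all nonempty $S$ with $|S|\le d$,
$$
\mathcal T_S=Z(\psi_S)+O(L/\sqrt n).
$$
Here $\psi_S$ is the standardized influence function of Lin and Wei (1989), which is uniformly bounded. The exceptional event has probability $o(e^{-2L})$, so Theorem 2.2 gives the first claim. Theorem 2.3 gives the second for the sets with $|S|\le d$. Since $P(|\hat{\mathcal A}|>d)\le E|\hat{\mathcal A}|/d$, we finish by letting $d\to\infty$. ∎
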